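\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\st}{\mathfrak{s}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cc}{C_{\mathrm{corr}}}
\newcommand{\alg}{\texttt{Star--Audit}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\reg}{reg}

\title{Contextual bandits with paid observations and general loss classes:\\ a characterization of the best of both worlds}
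\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which each observation costs $c\ge0$, the contexts are drawn from an unknown distribution, and the mean losses belong to an arbitrary class of functions. We show that Best-of-Both-Worlds guarantees are governed by one quantity, the star number $\st$ of the symmetrized convex hull of the class. Our algorithm, \alg, takes any adversarial algorithm and preserves its regret bound up to a universal constant. In stochastic environments with gap $\Delta$, its regret is $\st\cdot(1/\Delta+c/\Delta^2)$ up to logarithmic factors, with $\st$ evaluated at a scale proportional to $\Delta$. This bound involves no covering number and no parameter of the context distribution. It extends to margin conditions and to corrupted environments, and for $c=0$ it applies to standard bandit feedback. When each arm has its own loss function in a symmetric class containing the constants, we prove a lower bound that matches it, class by class, up to logarithmic factors and a constant in the scale. For such classes, polylogarithmic stochastic regret is compatible with adversarial robustness exactly when $\st$ is finite at every scale. This holds for linear and Lipschitz losses and for standard kernels, and it fails for thresholds on the line.
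\end{abstract}

\section{Introduction}\label{sec:intro}

In a contextual bandit problem, a learner repeatedly sees a context, chooses one of $K$ arms, and suffers a loss that depends on both \citep{LS20}. Contexts rarely repeat, so learning requires a model: the mean loss is assumed to lie in a known class of functions.

Two further difficulties arise in applications such as recommendation. Feedback may have a price, for instance when a user has to be asked for a rating \citep{SBCA14,TBWJ23}. Moreover, the losses may change over time in an unpredictable way. The learner would like to stop paying when the environment is stationary, yet it can only notice a change by paying. A Best-of-Both-Worlds (BoBW) algorithm resolves this tension by combining the worst-case adversarial rate with polylogarithmic regret in stochastic environments.

\citet{BBR25} recently obtained such algorithms for \emph{linear} losses and a \emph{known} context distribution. Their estimators invert the covariance matrix of the observed contexts, so both restrictions are built into the method. Their work leaves open a more basic question: \emph{for which loss classes is the best of both worlds possible, and how much information must be bought to achieve it?} We answer this question for paid observations and for standard bandit feedback at once.

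\paragraph{Outline and contributions.}
The answer is given by a scale-sensitive star number $\st(\gamma)$. Informally, it is the largest number of context--arm pairs whose losses can each be moved by $\gamma$, within the convex hull of the class, while barely moving the others.

Our first result, Theorem~\ref{thm:main}, is a reduction that applies to every class. From any algorithm with adversarial regret $\cR$, it builds an algorithm with adversarial regret $O(\cR)$ whose stochastic regret, under a gap $\Delta$, is
\[
O\!\left(\st(\Delta/200)\left(\frac1\Delta+\frac c{\Delta^2}\right)\log^2(2K)\log^3(KT)\right).
\]
The reduction knows neither the context distribution, nor the gap, nor the star number. It also adapts to margin conditions and to an unknown amount of corruption. To our knowledge, a bound of this form is new even for purely stochastic problems: earlier guarantees for general classes multiply a disagreement parameter by the metric entropy of the class.

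Our second result, Theorem~\ref{thm:lower}, is a converse. Suppose that each arm has its own loss function in a symmetric class containing the constants. Then every algorithm with adversarial regret $O(T^\alpha)$, $\alpha<1$, observes suboptimal arms $\Omega(\st(2\Delta)\Delta^{-2}\log T)$ times on some stochastic instance with gap $\Delta$. If the star number is infinite, polynomially many observations are needed. Together, the two theorems characterize the classes of this form that admit a BoBW algorithm (Corollary~\ref{cor:dichotomy}).

The main idea is to avoid estimating the loss function as a whole. We estimate each of its values by a separate linear combination of observations. By duality, the only obstruction to such an estimate is a star configuration, and a leave-one-out argument shows that these are rare. Since the estimates are linear, they remain valid when the losses change over time, so they can be used to audit the hypothesis of stationarity.

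Section~\ref{sec:setting} defines the problem and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:regret} states the upper and lower bounds, and Section~\ref{sec:discussion} discusses examples and limitations. Complete proofs are in the appendices.

\subsection{Detailed literature review}

\paragraph{Adversarial losses with stochastic contexts.}
\citet{NO20} introduced the linear version of this model, together with the ghost-context argument that we also use. \citet{LWZ23} and \citet{vEMOW25} removed the need to know or simulate the context distribution. \citet{NOV24} treated kernel losses with a simulator. For finite policy classes, Exp4 is the classical solution \citep{ACFS02}, and \citet{BH26} recently obtained near-optimal regret from an optimization oracle and a simulator. These are worst-case guarantees, of the kind that our reduction takes as input.

\paragraph{Bandits with paid observations.}
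In the model of \citet{SBCA14}, any arm can be observed at a price. In that of \citet{TBWJ23}, only the played arm can. The minimax regret is of order $T^{2/3}$ in both. \citet{TI24} gave BoBW guarantees without contexts, and \citet{BBR25} extended them to linear contextual losses. The latter work names continuous context distributions and margin conditions as open directions, and Theorem~\ref{thm:main} covers both.

\paragraph{General loss classes and the star number.}
The star number was introduced for active learning by \citet{HY15}. The work closest to ours is that of \citet{FRSX21}, who defined a version for real-valued classes and studied gap-dependent regret in stochastic contextual bandits. Their upper bound is the product of $K/\Delta$, the log-cardinality of the class, and a disagreement coefficient, which they bound by the square of the star number. Their lower bound is linear in a version of the star number. Disagreement and complexity parameters are multiplied in the same way in selective sampling \citep{SSSW23}. We apply the definition of \citet{FRSX21} to the symmetrized convex hull, and show that its first power is enough, with no other complexity parameter.

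Our estimator is the affine estimator of a linear functional over a convex class studied by \citet{Donoho94}. The leave-one-out step follows an argument of \citet{Hanneke16} for binary classes. Learning a design from unlabeled contexts was studied for linear models by \citet{RYZ21}, and elimination at nested scales goes back to \citet{Auer02}.

\paragraph{Best-of-Both-Worlds (BoBW).}
One family of methods tests for stationarity and switches to a robust algorithm when the test fails \citep{BS12,AC16,LLWZZ21}. Ours belongs to it, and its restarts double a guess of the corruption level in the spirit of \citet{WDZ22}. Another family relies on self-bounding properties of Follow-the-Regularized-Leader \citep{ZS21}. It has been developed for linear contextual losses by \citet{KRTVC24} and \citet{KI25}. The reduction of \citet{DWZ23} handles finite policy classes, but requires a gap between \emph{policies}, which can be arbitrarily smaller than the gap between arms at each context. Finally, convex hulls are known to govern worst-case adversarial regret \citep{FRSS22}. We show that they also govern the stochastic regret of robust algorithms.

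\section{Problem Definition}\label{sec:setting}

\paragraph{Interaction protocol.}
The horizon $T\ge2$, the number of arms $K\ge2$ and the cost $c\ge0$ are known. At round $t$, a context $X_t\in\cX$ is drawn from an unknown distribution $\cD$. The learner sees $X_t$ and chooses an arm $A_t\in[K]$ and a set $O_t$ of arms. It then pays $c|O_t|$ and sees $Y_t(a)$ for $a\in O_t$. In the \emph{unrestricted protocol}, $O_t$ is any subset of $[K]$. In the \emph{bandit protocol}, $O_t\subseteq\{A_t\}$. The bandit protocol with $c=0$ is the standard contextual bandit problem.

\paragraph{Losses and environment regimes.}
Let $\cF$ be a known class of functions $\cX\times[K]\to[-1,1]$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in\cF$. The pairs $(X_t,Y_t)$ are independent across rounds, with $Y_t(a)\in[-1,1]$ and $\E[Y_t(a)\mid X_t]=\ell_t(X_t,a)$. In the \emph{adversarial} regime the sequence is arbitrary. In the \emph{corrupted stochastic} regime it is compared with a fixed $f\in\cF$ through
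\[
\Cc:=\sum_{t=1}^T\|\ell_t-f\|_\infty ,
\]
and the \emph{stochastic} regime is the case $\Cc=0$. We write $\Delta(x)$ for the difference between the two smallest entries of $f(x,\cdot)$. An instance has \emph{gap} $\Delta$ if $\Delta(X)\ge\Delta$ almost surely.

\paragraph{Assumptions.}
Nothing is assumed about $\cD$. To ensure measurability, we assume that $\cF$ consists of measurable functions and has a countable subset that is dense for pointwise convergence.

\paragraph{Regret.}
Let $\pi^\star(x)$ minimize $\sum_t\ell_t(x,a)$ over $a$. The regret is
\[
R_T:=\E\left[\sum_{t=1}^T\Big(\ell_t(X_t,A_t)-\ell_t(X_t,\pi^\star(X_t))+c|O_t|\Big)\right].
\]
We write $a\lesssim b$ if $a$ is at most a universal constant times $b$.

\paragraph{The star number.}
Let $\cH:=\frac12(\conv\cF-\conv\cF)$. This class is convex and symmetric. It equals $\cF$ when $\cF$ is itself convex and symmetric.

\begin{definition}\label{def:star}
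Points $z_1,\dots,z_m\in\cX\times[K]$ form a \emph{$\gamma$-star} if there are $h_1,\dots,h_m\in\cH$ with
\[
h_i(z_i)=\gamma\qquad\text{and}\qquad\sum_{j\ne i}h_i(z_j)^2<\gamma^2\qquad\text{for all }i.
\]
The star number $\st(\gamma)\in[1,\infty]$ is the supremum of the sizes of $\gamma$-stars, and is set to $1$ if there is no nonempty one. For a class $\cG$ of functions on $\cX$, we define $\st_\cG(\gamma)$ in the same way.
\end{definition}

Rescaling the functions $h_i$ shows that $\st$ is nonincreasing.

\section{Algorithm}\label{sec:alg}

\alg{} has three components: a pointwise estimator, a design that decides which observations to buy, and an elimination scheme that keeps checking its past conclusions. A counter tracks the regret that this scheme may incur, and hands control to an adversarial algorithm when a budget is exhausted. Throughout, we set
\[
\gamma_s:=2^{-s},\qquad n_k:=2^k,\qquad S:=\lceil\log_2T\rceil,\qquad\kappa:=\lfloor\log_2K\rfloor+1,\qquad\Lambda:=\lceil7\log(KT)\rceil .
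\]

\subsection{Pointwise linear estimation}

A list of pairs $(z_1,\dots,z_m)$, possibly empty, \emph{$(\gamma,\theta)$-covers} a pair $z$ if some $u\in\mathbb R^m$ satisfies
\begin{equation}\label{eq:cover}
\|u\|_2\le\theta\qquad\text{and}\qquad\Big|h(z)-\sum_iu_ih(z_i)\Big|\le\gamma\quad\text{for all }h\in\cH .
\end{equation}
In that case, let $u$ be the unique solution of minimum norm. The map $g\mapsto g(z)-\sum_iu_ig(z_i)$ sends $\conv\cF$ onto an interval of length at most $2\gamma$, whose midpoint we denote by $u_0$. Hence
\begin{equation}\label{eq:bias}
\Big|g(z)-u_0-\sum_iu_ig(z_i)\Big|\le\gamma\qquad\text{for all }g\in\conv\cF .
\end{equation}
Given feedback $y_i$ at each $z_i$, the \emph{$(\gamma,\theta)$-estimate} of the loss at $z$ is $u_0+\sum_iu_iy_i$. It is set to $0$ if $z$ is not covered. Thus $\gamma$ controls the bias and $\theta$ controls the noise.

\subsection{Layered design}\label{sec:design}

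The design takes a precision $\gamma$, an integer $J\ge0$, a set $W(x)\subseteq[K]$ of target arms for each context, and a supply of unlabeled contexts. It builds nested sets
\[
W(x)=U_0(x)\supseteq U_1(x)\supseteq\dots\supseteq U_{\kappa J}(x).
\]
For $0\le j<\kappa J$, let $g_j:=2^{\lfloor j/\kappa\rfloor}$. A \emph{$j$-group} is a list of pairs obtained from $g_j$ independent contexts: a context $X$ contributes $(X,A)$, with $A$ uniform on $U_j(X)$, and contributes nothing if $U_j(X)$ is empty. We form $8\Lambda$ such groups from unused contexts and set
\[
U_{j+1}(x):=\{a\in U_j(x):\text{fewer than half of these groups $(\gamma,1)$-cover }(x,a)\}.
\]
The design \emph{serves} $x$ if $U_{\kappa J}(x)=\emptyset$. It uses $8\Lambda\kappa(2^J-1)$ contexts and no feedback. Pairs that are hard to cover survive to deep layers, which will be sampled more often.

\subsection{Audited elimination}\label{sec:run}

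A \emph{run} with parameter $k_0$ starts with $n_{k_0}$ \emph{idle} rounds, in which it plays arm $1$ and observes nothing. It continues with epochs $k=k_0,k_0+1,\dots$ of length $n_k$. The \emph{pool} of epoch $k$ consists of the first $n_k/8$ contexts of the idle rounds of the preceding epoch, or of the initial rounds if $k=k_0$.

\paragraph{State of a context.}
Each $x$ has a depth $\sigma(x)$, initially $0$, and nested sets
\[
[K]=V_0(x)\supseteq\dots\supseteq V_{\sigma(x)}(x).
\]
It also has reference values $m_s(x,a)\in[-1,1]$ for $s<\sigma(x)$ and $a\in V_s(x)$. Sets and reference values never change once defined. The \emph{default arm} $b(x)$ minimizes $m_{\sigma(x)-1}(x,\cdot)$, and is arm $1$ at depth $0$. A context may also become \emph{flagged}, and then stays flagged. States are computed on demand from the stored data.

\paragraph{An epoch of length $n=n_k$.}
\begin{enumerate}[leftmargin=*]
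\item \emph{Design.} For $0\le s<S$, let $W_s(x):=V_s(x)$ if $s\le\sigma(x)$ and $|V_s(x)|\ge2$, and $W_s(x):=\emptyset$ otherwise. Let $J_s$ be the largest integer $J\ge0$ such that
\begin{equation}\label{eq:J}
\frac{160\Lambda\kappa(2^J-1)}{\gamma_s^2n}\le\frac1{2S}\cdot\frac{\gamma_s}{\gamma_s+c}.
\end{equation}
Build the design $(U_{s,j})_j$ with inputs $\gamma_s,J_s,W_s$, using disjoint parts of the first half of the pool for different $s$. Let $v(x)$ be the smallest $s$ whose design does not serve $x$, or $\infty$ if there is none. The \emph{audited depth} is $w(x):=\min\{v(x),\sigma(x)\}$.

\item \emph{Charge.} For $j<\kappa J_s$, let $q_{s,j}:=160\Lambda g_j/(\gamma_s^2n)$. Define
\[
p_s(x):=\sum_{j<\kappa J_s}q_{s,j}\ind\{U_{s,j}(x)\ne\emptyset\},\qquad r(x):=\gamma_{w(x)}\ind\{|V_{w(x)}(x)|\ge2\},
\]
\[
\chi_k(x):=\ind\{x\text{ is not yet flagged}\}\Big(r(x)+\sum_s(\gamma_s+c)p_s(x)\Big).
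\]
The \emph{charge} $\widehat\chi_k$ of the epoch is the sum of $\chi_k/2$ over the second half of the pool.

\item \emph{Play.} Each round independently receives the label $(s,j)$ with probability $q_{s,j}$, and is idle otherwise. If the label is $(s,j)$ and $U_{s,j}(X_t)\neq\emptyset$, play and observe a uniform arm of $U_{s,j}(X_t)$. In all other cases, play $b(X_t)$ and observe nothing.

\item \emph{Audit.} For each $s$ with $J_s\ge1$, cut the epoch into $1/\gamma_s$ \emph{$s$-blocks} of length $\gamma_sn$. At the end of each of them, form the $(\gamma_s,\theta_s)$-estimates from the observations of that block, where $\theta_s^2:=\gamma_s/(10\Lambda)$. Let $I$ be the part of the epoch elapsed so far, and let $\widehat L_{I,s}(x,a)$ be $\gamma_sn$ times the sum of the estimates at $(x,a)$ over the $s$-blocks in $I$. Flag $x$ if $s<w(x)$ and
\[
\big|\widehat L_{I,s}(x,a)-|I|\,m_s(x,a)\big|>6\gamma_sn\qquad\text{for some }a\in V_s(x).
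\]

\item \emph{Eliminate.} At the end of the epoch $I$, consider each $x$ and let $s=\sigma(x)$. If $v(x)>s$ and $|V_s(x)|\ge2$, let $m_s(x,a)$ be $\widehat L_{I,s}(x,a)/n$ clipped to $[-1,1]$, set
\[
V_{s+1}(x):=\Big\{a\in V_s(x):m_s(x,a)\le\min_{a'\in V_s(x)}m_s(x,a')+80\gamma_s\Big\},
\]
and increase $\sigma(x)$ by one.
\end{enumerate}

By \eqref{eq:J}, the designs use at most $n/40$ contexts and each round is idle with probability at least $1/2$. The same condition gives
\begin{equation}\label{eq:cap}
(\gamma_s+c)p_s(x)\le\frac{\gamma_s}{2S},\qquad\text{and hence}\qquad0\le\chi_k\le2 .
\end{equation}
The run \emph{fails} at the end of the first round whose context was flagged before that round. It also fails if there are too few idle contexts to form a pool.

\subsection{Restarts and handover}

\alg{} receives an algorithm $\cA$ and a budget $\cR$. Its first run has $k_0=\lceil\log_2(32\Lambda)\rceil$. After a failure, it discards all states and starts a new run with $k_0$ increased by one. It keeps a single counter, to which it adds $n_{k_0}$ before each run and $\widehat\chi_k$ before each epoch. As soon as the counter exceeds $\cR$, it plays a fresh copy of $\cA$ on all remaining rounds.

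The runs only observe the arm that they play, so they are valid in both protocols.

\section{Regret Analysis}\label{sec:regret}

\subsection{BoBW regret guarantees of \alg}

\begin{theorem}[Main guarantee for \alg]\label{thm:main}
Let $\cF$ be any class, let $c\ge0$, and consider either protocol. Assume that under $\cD$, for every given horizon $n\le T$, the algorithm $\cA$ has adversarial regret at most $\cR\in(0,2T]$. Let $\iota:=\log^2(2K)\log^3(KT)$. Then \alg{} satisfies the following.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item In the adversarial regime, $R_T\lesssim\cR$.
\item In the corrupted stochastic regime, for every $\gamma\in(0,1]$,
\[
R_T\lesssim\log(2+\Cc)\left(\iota\,\st(\gamma/200)\,\frac{\gamma+c}{\gamma^2}+T\gamma\,\P[\Delta(X)<\gamma]\right)+\Cc\log T .
\]
\end{enumerate}
In particular, on every stochastic instance with gap $\Delta\in(0,1]$,
\[
R_T\lesssim\iota\,\st(\Delta/200)\left(\frac1\Delta+\frac c{\Delta^2}\right).
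\]
\end{theorem}

Since $\cA$ is arbitrary, part (i) attains the minimax adversarial rate of the class, whatever that rate is, with no additional logarithmic factor. Part (ii) holds for all $\gamma$ simultaneously, so it needs no uniform gap. For example, suppose that $\st$ is bounded and $\P[\Delta(X)<\gamma]\lesssim\gamma^\beta$. Then the stochastic regret is $\widetilde O(T^{1/(2+\beta)})$ for $c=0$ and $\widetilde O(T^{2/(3+\beta)})$ for fixed $c>0$.

\begin{proof}[Proof sketch]
There are three steps. First, in any list of pairs, those not covered by the others form a star. By exchangeability, a group drawn from $g$ contexts therefore misses a fresh pair with probability at most $\st(\gamma)/g$. It follows that about $\st(\gamma)/\gamma^2$ observations per epoch give precision $\gamma$ at all but a few contexts. Each estimate is a single weighted sum, so no uniform convergence over $\cF$ is required (Appendix~\ref{app:design}).

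Second, the regret of a run is at most a constant times its charges, in \emph{every} environment. Until a context is flagged, its cumulative losses stay close to the reference values. An eliminated arm can gain on the default arm before the audit notices, but this gain is offset by what the arm lost in the previous epoch. Flagged contexts cost almost nothing, since the run ends when the first one appears. The budget then gives (i).

Third, in a stochastic environment the scales finer than $\gamma$ are only used at contexts with a gap of order $\gamma$ or less. This bounds the expected charges, and Markov's inequality bounds the expected cost of the handover by the same quantity. A run whose initial period is at least $\Cc$ is unlikely to fail, which bounds the number of restarts and gives (ii). See Appendix~\ref{app:analysis}.
\end{proof}

\subsection{Lower bound and characterization}

As in \citet{BBR25}, let each arm now have its own loss function. For a class $\cG$ of functions $\cX\to[-1,1]$, write $\cG^K$ for the class of all $f$ with $f(\cdot,a)\in\cG$ for every $a$. The points of a star that share an arm form a star for $\cG$. Hence the star number of $\cG^K$ satisfies $\st(\gamma)\le K\st_\cG(\gamma)$.

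\begin{theorem}[Lower bound for every class]\label{thm:lower}
Let $\cF=\cG^K$, where $\cG=-\cG$ contains the constants in $[-1,1]$. Let $0<\Delta\le1/4$, and let $m\le\st_\cG(2\Delta)$ be a positive integer. Consider an algorithm, in either protocol, whose adversarial regret at horizon $T$ is at most $\cR\ge1$ for every context distribution. There is a stochastic instance with gap $\Delta$ on which its expected number of observations of suboptimal arms is at least
\[
N:=\frac{(K-1)m}{24\Delta^2}\log\frac{T\Delta}{24m\cR}.
\]
On this instance $R_T\ge cN$, and in the bandit protocol $R_T\ge(\Delta+c)N$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Suppose that $\cR=O(T^\alpha)$ is achievable for some $\alpha<1$, and that the star numbers are finite. For large $T$, the best worst-case regret at gap $\Delta$ among algorithms with this adversarial rate lies, up to universal constants, between
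\[
(1-\alpha)\,K\st_\cG(2\Delta)\,\frac{\Delta+c}{\Delta^2}\,\log T\qquad\text{and}\qquad K\st_\cG(\Delta/200)\,\frac{\Delta+c}{\Delta^2}\,\iota .
\]
This holds in the bandit protocol for all $c\ge0$, and in the unrestricted protocol for $c\ge\Delta$.

\begin{corollary}[Characterization]\label{cor:dichotomy}
Let $\cG$ be as in Theorem~\ref{thm:lower}. Consider the bandit protocol, or the unrestricted protocol with $c>0$. Assume that adversarial regret $O(T^\alpha)$, with $0<\alpha<1$, is achievable uniformly over context distributions.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\st_\cG(\gamma)<\infty$ for all $\gamma>0$, then one algorithm has adversarial regret $O(T^\alpha)$ and, for every $\Delta>0$, regret $O(\log^3T)$ uniformly over stochastic instances with gap $\Delta$.
\item Otherwise there is $\Delta>0$ such that every algorithm with adversarial regret $O(T^\alpha)$ has worst-case regret $\Omega(T^{1-\alpha})$ over stochastic instances with gap $\Delta$.
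\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm:main}. For (ii), choose $\Delta\le1/4$ with $\st_\cG(2\Delta)=\infty$, and apply Theorem~\ref{thm:lower} with $m=\lfloor T\Delta/(100\cR)\rfloor$.
\end{proof}

\section{Discussion and perspectives}\label{sec:discussion}

\subsection{Comparison of the guarantees}

Table~\ref{tab:examples} instantiates the results. The star numbers are computed in Appendix~\ref{app:examples}.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Loss class & Star number $\st(\gamma)$ & Stochastic regret\\
\midrule
Linear in $d$ features of the pair $(x,a)$ & $O(d)$ & $d\,(\Delta+c)/\Delta^2$\\
Linear, one parameter in $\mathbb R^d$ per arm & $O(Kd)$ & $Kd\,(\Delta+c)/\Delta^2$\\
Kernel ball per arm, eigenvalues $O(j^{-b})$ & $O(K\gamma^{-2/(b-1)})$ & $K(\Delta+c)/\Delta^{2+2/(b-1)}$\\
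Lipschitz on $[0,1]^p$, per arm & $O(K\gamma^{-p})$ & $K(\Delta+c)/\Delta^{2+p}$\\
Thresholds and constants, per arm & $\infty$ & polynomial in $T$\\
\bottomrule
\end{tabular}
\caption{Regret at gap $\Delta$ under adversarial robustness. The first four rows are upper bounds, with the factor $\iota$ omitted. The last row is a lower bound.}
\label{tab:examples}
\end{table}

The second row is the model of \citet{BBR25}. Their \texttt{CE--SPB} algorithm has a leading term $cKd\log^3(T)/\Delta^2$, and further terms that depend on the largest leverage $B_\star$ of a context. Their \texttt{Agg--SPB} algorithm has a single factor $\log T$, but depends on the inverse square of the smallest context probability. Both need exact expectations under $\cD$. Our bound has the leading term of \texttt{CE--SPB}, up to logarithmic factors in $K$, and contains neither distributional parameter. The runs need no access to $\cD$, so the whole algorithm needs none whenever $\cA$ needs none. The first row shows that shared features remove the polynomial dependence on $K$ altogether.

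\subsection{What does the characterization tell us?}

For convex classes, gap-dependent regret requires no separate entropy factor. To choose an arm at $x$, the learner only needs $K$ values of the loss function. Convexity provides an estimator tailored to each value, with a bias bound that holds over the whole class.

For nonconvex classes, robustness forces the learner to face the convex hull, because an adversary can imitate a mixture by drawing its losses at random. This can be very costly. Let $\cG$ consist of the constants and the functions $\pm\operatorname{sign}(x-\theta)$ on $[0,1]$. Thresholds are the textbook case in which few labels suffice under stationarity. However, half the difference of two thresholds is the indicator of an interval, so $\st_\cG$ is infinite. Take $K=2$, standard bandit feedback and $\Delta=1/4$. By Theorem~\ref{thm:lower}, any algorithm with adversarial regret $\cR\in[1,T/400]$ has regret $\Omega(T/\cR)$ on some stochastic instance with this gap.

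\subsection{Perspectives}

\paragraph{Logarithmic factors.}
Our upper and lower bounds differ by a factor $\log^2T$ and by logarithmic factors in $K$. We therefore do not settle the question of \citet{BBR25} on the exact power of $\log T$. We also assume a known horizon and an oblivious adversary, and we have not optimized the constants.

\paragraph{Asymmetric classes.}
Theorem~\ref{thm:main} holds for every class, but the lower bound uses symmetry and a separate function for each arm. For shape constraints such as monotonicity, passing to differences can enlarge the star number considerably. A characterization for such classes would presumably need estimators that adapt to the unknown loss function.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Design and estimation}\label{app:design}

\subsection{Notation and the unstopped run}

We fix a run, condition on the history at its start, and number its rounds from $1$. Since the adversary is oblivious, the run faces a fixed sequence of losses. We extend this sequence beyond the horizon by an element of $\cF$, which is $f$ in the corrupted stochastic regime.

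We analyze the \emph{unstopped run}, which ignores failures and the counter and plays every epoch with $n_k<T$. If a pool is too small, it is completed with fresh draws from $\cD$. The real run coincides with the unstopped run until it ends. We write $\sigma_k,v_k,w_k,r_k,p_{k,s}$ for the quantities in force during epoch $k$, and we let $X_0\sim\cD$ be an independent ghost context. There are at most $S$ epochs, and $\sigma_k\le k-k_0$.

We use two independence properties.
\begin{enumerate}[label=(I\arabic*)]
\item The pool of epoch $k$ is an i.i.d.\ sample from $\cD$, independent of the states and flags at the start of that epoch and of all earlier charges. Indeed, labels are independent of contexts, and these quantities do not use the idle contexts of the preceding epoch.
\item Given the past and the designs, the triples (context, label, arm) of the rounds of an epoch are i.i.d. Indeed, Step~3 does not depend on the feedback or flags of the current epoch.
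\end{enumerate}

\subsection{Cost and coverage of the design}

The following lemma is the only place where the definition of the star number enters the upper bound.

\begin{lemma}[Leave-one-out]\label{lem:loo}
In any finite list of pairs, at most $\st(\gamma)$ entries fail to be $(\gamma,1)$-covered by the other entries.
\end{lemma}

\begin{proof}
Suppose that $z_i$ is not covered. Since $\cH$ is symmetric and convex and the unit ball is compact, the minimax theorem gives
\[
\gamma<\min_{\|u\|_2\le1}\ \sup_{h\in\cH}\Big(h(z_i)-\sum_{j\ne i}u_jh(z_j)\Big)=\sup_{h\in\cH}\Big(h(z_i)-\Big(\sum_{j\ne i}h(z_j)^2\Big)^{1/2}\Big).
\]
So some $h\in\cH$ has $h(z_i)>\gamma$ and $\sum_{j\ne i}h(z_j)^2<h(z_i)^2$. The function $h_i:=\gamma h/h(z_i)$ belongs to $\cH$ and satisfies the two conditions of Definition~\ref{def:star}. Hence the uncovered entries form a $\gamma$-star.
\end{proof}

\begin{lemma}[Design]\label{lem:design}
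Let $B_s:=\kappa^2\Lambda S\,\st(\gamma_s)(\gamma_s+c)/\gamma_s^2$. Then $B_{s+1}\ge2B_s$ and, for every epoch $k$ and scale $s$,
\[
(\gamma_s+c)\,\E[p_{k,s}(X_0)]\lesssim\frac{B_s}{n_k},\qquad\qquad\P[v_k(X_0)\le s]\lesssim\frac{B_s}{\gamma_sn_k}.
\]
\end{lemma}

\begin{proof}
The first claim holds because $\st$ is nonincreasing. Fix $k$ and $s$, and abbreviate $\gamma=\gamma_s$, $\st=\st(\gamma_s)$, $J=J_s$, $n=n_k$ and $U_j=U_{s,j}(X_0)$.

Condition on the map $U_{s,j}(\cdot)$. By (I1), the groups of layer $j$ are built from fresh contexts. Let $A$ be uniform on $U_j$ when this set is nonempty. The $g_j$ draws of one group and the draw $(X_0,A)$ are then exchangeable. By Lemma~\ref{lem:loo},
\[
\P[U_j\ne\emptyset\text{ and the group does not $(\gamma,1)$-cover }(X_0,A)]\le\frac{\st}{g_j+1}.
\]
If $A\in U_{j+1}$, more than half of the groups fail to cover $(X_0,A)$. Markov's inequality thus gives
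\[
\E\Big[\ind\{U_j\ne\emptyset\}\frac{|U_{j+1}|}{|U_j|}\Big]\le\frac{2\st}{g_j},\qquad\text{and then}\qquad\P\big[|U_{j+1}|>|U_j|/2\big]\le\frac{4\st}{g_j}.
\]
A subset of $[K]$ is empty after $\kappa$ halvings. Applying the last bound to the $\kappa$ layers with $g_j=2^{i-1}$, we obtain
\begin{equation}\label{eq:layers}
\P[U_{\kappa i}\ne\emptyset]\le8\kappa\st\,2^{-i}\qquad(0\le i\le J),
\end{equation}
where the case $i=0$ is trivial. The sets are nested, so $g_j\P[U_j\ne\emptyset]\le8\kappa\st$ for all $j$. By \eqref{eq:J} we have $J\le S$, and therefore
\[
\E[p_{k,s}(X_0)]\le\kappa S\cdot\frac{160\Lambda}{\gamma^2n}\cdot8\kappa\st .
\]
This is the first bound.

Since $J+1$ violates \eqref{eq:J}, we have $2^{-J}\le640\Lambda\kappa S(\gamma+c)/(\gamma^3n)$. By \eqref{eq:layers} with $i=J$, the design of scale $s$ fails to serve $X_0$ with probability $\lesssim B_s/(\gamma_sn)$. Summing this geometrically increasing bound over the scales up to $s$ gives the second bound.
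\end{proof}

\subsection{Accuracy of the estimates}

Fix a pair $z$ and an $s$-block, and let $\bar\ell\in\conv\cF$ be the average loss over the block. Let $(Z_i,Y_i)_i$ be its observations. Let $u$ be the weights of the $(\gamma_s,\theta_s)$-estimate at $z$, with $u=0$ if $z$ is not covered. Define
\[
\xi:=\sum_iu_i\big(Y_i-\bar\ell(Z_i)\big).
\]
By \eqref{eq:bias}, if $z$ is covered then its estimate is within $\gamma_s$ of $\bar\ell(z)+\xi$. The next lemma shows that changes of the loss within the block only act as additional noise.

\begin{lemma}[Noise of one block]\label{lem:noise}
Given the past epochs and the designs, $\E[e^{\lambda\xi}]\le e^{5\lambda^2\theta_s^2/2}$ for all real $\lambda$.
\end{lemma}

\begin{proof}
By (I2), we may first draw the triples of the block and then assign them to its rounds by an independent uniform permutation. Condition on the triples. The minimum-norm solution of \eqref{eq:cover} is unique, so the weight of each observation does not depend on the permutation. Order the observations so that $|u_1|\ge|u_2|\ge\dots$, and let $t_i$ be the round assigned to observation $i$. Then
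\[
\xi=\sum_iu_i\big(Y_i-\ell_{t_i}(Z_i)\big)+\sum_iu_i\big(\ell_{t_i}(Z_i)-\bar\ell(Z_i)\big).
\]
Given the permutation, the $Y_i$ are independent, lie in $[-1,1]$, and have means $\ell_{t_i}(Z_i)$. By Hoeffding's lemma, the first sum contributes a factor at most $e^{\lambda^2\|u\|_2^2/2}$.

The second sum is centered, because each $t_i$ is uniform on the block. Reveal $t_1,t_2,\dots$ in order. Two possible values of $t_i$ can be coupled by exchanging the corresponding rounds. This affects term $i$ and at most one later term, so it changes the sum by at most $4|u_i|$. The $i$-th increment of the Doob martingale thus has conditional range at most $4|u_i|$. By Hoeffding's lemma, the second sum contributes a factor at most $e^{2\lambda^2\|u\|_2^2}$. We conclude with $\|u\|_2\le\theta_s$.
\end{proof}

Write $L_I(x,a):=\sum_{t\in I}\ell_t(x,a)$. We call $x$ \emph{accurate} if
\begin{equation}\label{eq:accurate}
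|\widehat L_{I,s}(x,a)-L_I(x,a)|\le2\gamma_sn_k
\end{equation}
for every epoch $k$, every $s<v_k(x)$, every $a\in W_s(x)$, and every prefix $I$ of the epoch that is a union of $s$-blocks.

\begin{lemma}[Accuracy]\label{lem:accurate}
For any loss sequence, each fixed $x$ is accurate with probability at least $1-T^{-2}$.
\end{lemma}

\begin{proof}
Fix $k,s,a$ and let $z=(x,a)$. If $s<v_k(x)$ and $a\in W_s(x)$, then $a\in U_{s,j}(x)\setminus U_{s,j+1}(x)$ for some layer $j$. Let $\rho_j$ be the probability, given the map $U_{s,j}(\cdot)$, that a fresh $j$-group $(\gamma_s,1)$-covers $z$. By Hoeffding's inequality for the $8\Lambda$ groups of the design, the event that $\rho_j<1/4$ and $a$ is removed at layer $j$ has probability at most $e^{-\Lambda}$. We exclude these at most $\kappa S$ events, and let $j$ be the layer at which $a$ is removed.

Let $M:=80\Lambda/\gamma_s$ and consider an $s$-block. The number of its rounds with label $(s,j)$ is binomial with mean $2Mg_j$. It is at least $Mg_j$, except with probability $e^{-Mg_j/4}\le e^{-\Lambda}$. Given the labels, the first $Mg_j$ such rounds form $M$ independent $j$-groups. At least $M/8$ of them $(\gamma_s,1)$-cover $z$, except with probability $e^{-M/32}\le e^{-\Lambda}$. Their weight vectors have disjoint supports. The average of these vectors has squared norm at most $8/M=\theta_s^2$, and it still satisfies the second condition in \eqref{eq:cover}. So the block $(\gamma_s,\theta_s)$-covers $z$.

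If all blocks of a prefix $I$ cover $z$, the left side of \eqref{eq:accurate} is at most $\gamma_sn_k(1+|\sum\xi|)$. The sum runs over at most $1/\gamma_s$ conditionally independent blocks. By Lemma~\ref{lem:noise},
\[
\P\Big[\Big|\sum\xi\Big|>1\Big]\le2\exp\Big(-\frac{\gamma_s}{10\theta_s^2}\Big)=2e^{-\Lambda}.
\]
A union bound over epochs, scales, arms, layers and blocks gives a total failure probability of at most
\[
S^2K(\kappa S+4T)e^{-\Lambda}\le5K^2T^3e^{-\Lambda}\le T^{-2}.\qedhere
\]
\end{proof}

\section{Analysis of \alg}\label{app:analysis}

\subsection{Regret at a fixed context}

Let $\reg_t(x)$ be the expected regret of round $t$ against $\pi^\star$, including the observation cost, given the past and $X_t=x$. By \eqref{eq:cap}, $\reg_t(x)\le3$.

\begin{lemma}[Pathwise regret]\label{lem:path}
Suppose that $x$ is accurate and is not flagged before round $t'$. Then
\[
\sum_{t\le t'}\reg_t(x)\le2n_{k_0}+440\sum_kn_k\chi_k(x),
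\]
where the sum is over the epochs that contain a round $t\le t'$.
\end{lemma}

\begin{proof}
We drop $x$ from the notation and write $a^\star=\pi^\star(x)$. The initial rounds contribute at most $2n_{k_0}$. Consider an epoch $k$ of length $n$, and let $I$ be the set of its rounds up to $t'$. Note that $b\in V_\sigma$, and that $|V_s|\ge2$ for all $s<\sigma$.

\emph{Step 1: the losses follow the references.} For $s<w$ and $a\in V_s$, we claim that
\begin{equation}\label{eq:band}
\big|L_I(a)-|I|\,m_s(a)\big|\le10\gamma_sn .
\end{equation}
Remove from $I$ its last $s$-block, whether complete or not. The removed rounds contribute at most $2\gamma_sn$. The remaining prefix is empty or has passed the audit, so by \eqref{eq:accurate} it contributes at most $(6+2)\gamma_sn$. This proves \eqref{eq:band}.

Consequently,
\begin{equation}\label{eq:close}
L_I(a)-L_I(a')\le200\gamma_sn\qquad\text{for }s\le w\text{ and }a,a'\in V_s .
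\end{equation}
This is trivial for $s=0$. For $s\ge1$, the values $m_{s-1}(a)$ and $m_{s-1}(a')$ differ by at most $80\gamma_{s-1}$, and we apply \eqref{eq:band} at scale $s-1$. For $s=w$, the right side of \eqref{eq:close} can be replaced by $200rn$, since $r=\gamma_w$ unless $V_w$ is a singleton.

\emph{Step 2: exploration.} Let $p_s(a)$ be the probability of playing $a$ in a round that explores at scale $s$. It is constant over the epoch, vanishes outside $V_s$, and sums to $p_s$ over $a$. We have
\[
\sum_{t\in I}\reg_t=L_I(b)-L_I(a^\star)+\sum_{s,a}p_s(a)\big(L_I(a)-L_I(b)+c|I|\big).
\]
Apply \eqref{eq:close} at scale $\min\{s,w\}$. The last sum is then at most
\[
200n\Big(r+\sum_s(\gamma_s+c)p_s\Big)=200n\chi_k .
\]

\emph{Step 3: the default arm.} Set $\Theta_k:=0$ if $a^\star\in V_w$. Otherwise $a^\star\in V_e\setminus V_{e+1}$ for some $e<w$, and we set $\Theta_k:=\gamma_e$. We claim that
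\begin{equation}\label{eq:default}
L_I(b)-L_I(a^\star)\le
\begin{cases}
n(200r+20\Theta_k)&\text{in all cases},\\
n(200r-40\Theta_k)&\text{if $I$ is the whole epoch}.
\end{cases}
\end{equation}
If $a^\star\in V_w$, both bounds follow from Step~1. Otherwise $m_e(b)<m_e(a^\star)$, because $b\in V_{e+1}$. The first bound then follows from \eqref{eq:band}.

For the second bound, let $\mu_s:=\min_{a\in V_s}m_s(a)$. A minimizer belongs to $V_{s+1}$. Applying \eqref{eq:band} to it at scales $s$ and $s+1$, with $|I|=n$, gives $\mu_{s+1}\le\mu_s+15\gamma_s$ whenever $s+1<w$. Summing,
\[
\mu_{w-1}\le\mu_e+30(\gamma_e-\gamma_{w-1}).
\]
Moreover $m_{w-1}(b)\le\mu_{w-1}+160r$. Indeed, if $w=\sigma$ then $b$ minimizes $m_{w-1}$, while if $w<\sigma$ then $b\in V_w$ and $r=\gamma_w$. Using \eqref{eq:band} again,
\[
\frac{L_I(b)}n\le\mu_e+30\gamma_e+160r,\qquad\qquad\frac{L_I(a^\star)}n\ge m_e(a^\star)-10\gamma_e>\mu_e+70\gamma_e .
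\]
This proves \eqref{eq:default}.

\emph{Step 4: the last epoch.} We have $\Theta_{k_0}=0$, and we claim that $\Theta_{k+1}\le\Theta_k+r_k$. Suppose that $\Theta_{k+1}=\gamma_e$, so that $e\le\sigma_k$ and $|V_e|\ge2$. If $e<w_k$, then $\Theta_k=\gamma_e$. Otherwise $V_{w_k}\supseteq V_e$, and so $r_k=\gamma_{w_k}\ge\gamma_e$.

All epochs but the last one, $k'$, are complete. If $k'>k_0$, then
\[
20n_{k'}\Theta_{k'}\le40n_{k'-1}(\Theta_{k'-1}+r_{k'-1}),
\]
and the term in $\Theta_{k'-1}$ is cancelled by the second bound of \eqref{eq:default}. The default arms thus contribute at most $240\sum_kn_kr_k$. Adding Step~2 and using $r_k\le\chi_k$ completes the proof.
\end{proof}

\subsection{Adversarial bound}

\begin{proposition}[Charges bound the regret]\label{prop:charge}
Consider a run that is started, and let $Q$ be the sum of $n_{k_0}$ and of the charges of the epochs that it actually starts. For any loss sequence, the expected regret of the run against $\pi^\star$ is $\lesssim\E[Q]$.
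\end{proposition}

\begin{proof}
Let $\tau$ be the last round of the real run. The event $\{t\le\tau\}$ and the function $\reg_t$ are determined before round $t$. So the expected regret equals $\E\sum_{t\le\tau}\reg_t(X_0)$. For the same reason,
\[
\E\sum_{t\le\tau}\ind\{X_0\text{ is flagged before }t\}=\E\sum_{t\le\tau}\ind\{X_t\text{ is flagged before }t\}\le1,
\]
since the first such round ends the run. The rounds at which $X_0$ is already flagged therefore contribute at most $3$. By Lemma~\ref{lem:accurate}, the event that $X_0$ is not accurate contributes at most $3/T$. Let $\bar\chi_k:=\int\chi_k\,d\cD$. By Lemma~\ref{lem:path}, the expected regret is at most
\[
2n_{k_0}+6+440\,\E\sum_{k\text{ started}}n_k\bar\chi_k .
\]

It remains to compare $n_k\bar\chi_k$ with the charge. By (I1), $\widehat\chi_k$ is conditionally a sum of $n_k/16$ i.i.d.\ variables in $[0,1]$, with total mean $n_k\bar\chi_k/32$. Any $\zeta\in[0,1]$ satisfies $\E e^{-\zeta}\le e^{-\E\zeta/2}$. Hence, in the unstopped run,
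\[
M_k:=\exp\Big(\sum_{j\le k}\big(n_j\bar\chi_j/64-\widehat\chi_j\big)\Big)
\]
is a nonnegative supermartingale started at $1$. Ville's inequality gives $\P[\max_k\log M_k>y]\le e^{-y}$, so $\E[\max_k\log M_k]\le1$. The started epochs form an initial segment, and therefore
\[
\E\sum_{k\text{ started}}n_k\bar\chi_k\le64\,(\E[Q]+1).
\]
The result follows since $Q\ge n_{k_0}\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
No run or epoch is started once the counter exceeds $\cR$. So the quantities $Q$ of all started runs sum to at most $\cR$. By Proposition~\ref{prop:charge}, applied conditionally at the start of each run, the runs contribute $\lesssim\cR$. The handover occurs at a stopping time. After it, the contexts are fresh and the losses are fixed, so $\cA$ contributes at most $\cR$.
\end{proof}

\subsection{Corrupted stochastic bound}

Fix $\gamma\in(0,1]$, and let $s_\star$ be the scale with $\gamma_\star:=\gamma_{s_\star}\in[\gamma/200,\gamma/100)$. Let
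\[
\Xi:=\iota\,\st(\gamma/200)\frac{\gamma+c}{\gamma^2}+T\gamma\,\P[\Delta(X)<\gamma],
\]
which we may assume finite. Note that $SB_{s_\star}\lesssim\Xi$.

\begin{lemma}[Expected charges]\label{lem:expected}
In the unstopped run, $\E\sum_k\widehat\chi_k\lesssim\Xi+\Cc+Sn_{k_0}$.
\end{lemma}

\begin{proof}
By (I1), it suffices to bound $\sum_kn_k\E[\chi_k(X_0)]$. We evaluate all quantities at $X_0$. The \emph{coarse} part of $\chi_k$ consists of the terms with $s\le s_\star$, together with $r_k$ if $w_k\le s_\star$. The remaining terms form the \emph{fine} part.

\emph{Coarse part.} By Lemma~\ref{lem:design}, exploration at scale $s$ contributes $\lesssim B_s$ per epoch. If $r_k=\gamma_s$, then either $v_k=s$, or the event
\[
E_{k,s}:=\{\sigma_k=s\text{ and }|V_s|\ge2\}
\]
occurs. The first case contributes $n_k\gamma_s\P[v_k=s]\lesssim B_s$.

In the second case $s\le k-k_0$. The value $s=k-k_0$ contributes at most $n_k\gamma_s=n_{k_0}$. For $s<k-k_0$, we claim that $E_{k,s}$ implies $v_{k-1-i}\le s-i$ for some $0\le i\le s$. Suppose not. The depth exceeds $s-i$ at the end of epoch $k-1-i$ provided it is at least $s-i$ at the start of that epoch, since Step~5 applies in case of equality. Downward induction from $i=s$ then gives $\sigma_k>s$, a contradiction. By Lemma~\ref{lem:design},
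\[
n_k\gamma_s\P[E_{k,s}]\lesssim\sum_{i=0}^s\frac{n_k\gamma_sB_{s-i}}{\gamma_{s-i}n_{k-1-i}}=2\sum_{i=0}^sB_{s-i}\le4B_s .
\]
Summing over $s\le s_\star$ and over epochs, the coarse part contributes $\lesssim S(B_{s_\star}+n_{k_0})$.

\emph{Fine part.} By \eqref{eq:cap}, this part is at most $2\gamma_\star$. It vanishes unless $X_0$ is unflagged at the start of epoch $k$, $\sigma_k>s_\star$, and $|V_{s_\star+1}|\ge2$. Assume this, so that $k>k_0$ and $\sigma_{k-1}\ge s_\star$. We first set aside three cases.
\begin{itemize}
\item The epochs with $n_{k-1}\gamma_\star<\Cc$ contribute at most $8\Cc$ in total.
\item The event $v_{k-1}\le s_\star$ contributes $\lesssim B_{s_\star}$ per epoch, by Lemma~\ref{lem:design}.
\item The event that $X_0$ is not accurate contributes $\lesssim1$ in total, by Lemma~\ref{lem:accurate}.
\end{itemize}
Outside these cases, let $I$ be epoch $k-1$. Each reference $m_s$ with $s\le s_\star$ was either created at the end of $I$ or passed the audit at that time. So it is within $8\gamma_s$ of $L_I/n_{k-1}$ on $V_s$. Since $\Cc/n_{k-1}\le\gamma_\star$, we obtain
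\[
|m_s(a)-f(X_0,a)|\le9\gamma_s\qquad\text{for }s\le s_\star\text{ and }a\in V_s .
\]
By induction on $s$, an optimal arm for $f(X_0,\cdot)$ belongs to $V_{s_\star+1}$. Every arm of $V_{s_\star+1}$ is then suboptimal by at most $(80+18)\gamma_\star<\gamma$. This set has at least two elements, so $\Delta(X_0)<\gamma$. Since $\sum_kn_k\le2T$, the remaining contribution is at most $4T\gamma_\star\P[\Delta(X)<\gamma]$.
\end{proof}

\begin{lemma}[No false alarm]\label{lem:alarm}
A run with $n_{k_0}\ge\Cc$ fails with probability at most $2/T$.
\end{lemma}

\begin{proof}
Every scale in use during epoch $k$ satisfies $s\le k-k_0$, so $\gamma_sn_k\ge n_{k_0}\ge\Cc$. If $x$ is accurate, then \eqref{eq:accurate} gives
\[
\big|\widehat L_{I,s}(x,a)-|I|f(x,a)\big|\le3\gamma_sn_k
\]
for all estimates used in Steps~4 and~5. In particular $|m_s(x,a)-f(x,a)|\le3\gamma_s$, and $x$ passes every audit. Since $X_t$ is independent of the data before round $t$, Lemma~\ref{lem:accurate} shows that it is already flagged with probability at most $T^{-2}$. By Hoeffding's inequality, the pool of epoch $k$ is too small with probability at most $e^{-n_k/16}\le e^{-2\Lambda}$. The total is at most $1/T+Se^{-2\Lambda}\le2/T$.
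\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Call a run \emph{early} if no previous run had $n_{k_0}\ge\Cc$. There are $\lesssim\log(2+\Cc)$ early runs, and their values of $n_{k_0}$ sum to $\lesssim\Lambda+\Cc$. Let $\bar Q$ be the total amount added to the counter for early runs, including an amount that triggers the handover. By Lemma~\ref{lem:expected} and $\Cc\le2T$,
\[
\E[\bar Q]\lesssim\log(2+\Cc)\,\Xi+\Cc\log T .
\]
The regret has three parts. The early runs contribute $\lesssim\E[\bar Q]$, by Proposition~\ref{prop:charge}. A handover triggered by an early run requires $\bar Q>\cR$, so it contributes at most $\cR\,\P[\bar Q>\cR]\le\E[\bar Q]$. Finally, by Lemma~\ref{lem:alarm}, a run that is not early is reached with probability at most $2/T$. The proof of part (i) bounds the conditional regret from that point on by $O(\cR)=O(T)$, so this part contributes $O(1)$.
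\end{proof}

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that the logarithm in the statement is positive. Let $\gamma=2\Delta$. Since $\cG$ is symmetric, its symmetrized convex hull is $\conv\cG$. Take a $\gamma$-star $x_1,\dots,x_m$ with functions $h_1,\dots,h_m\in\conv\cG$.

\emph{The instance.} We have $\sum_j\sum_{i\ne j}h_i(x_j)^2<m\gamma^2$. Hence the set
\[
\mathcal J:=\Big\{j:\sum_ih_i(x_j)^2\le3\gamma^2\Big\}
\]
has size $m'\ge m/2$. Let $\cD$ be uniform on $\{x_j:j\in\mathcal J\}$. Throughout, the feedback takes values in $\{-1,1\}$ and is conditionally independent across arms. In the instance $\P_0$, arm $1$ has constant loss $-\Delta$ and all other arms have loss $0$. This is a stochastic instance with gap $\Delta$. Let $N_{j,a}$ be the expected number of observations of arm $a$ at $x_j$ under $\P_0$.

\emph{The alternatives.} Fix $i\in\mathcal J$ and $a\ne1$, and write $-h_i$ as a finite mixture of elements of $\cG$. Let an oblivious adversary draw the loss function of arm $a$ from this mixture, independently for each round, leaving the other arms unchanged. The resulting law $\P_{i,a}$ of the interaction is that of a stationary environment in which arm $a$ has mean loss $-h_i$.

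The adversarial guarantee holds for every drawn sequence, and against every fixed policy. Averaging over the sequence shows that the regret in this stationary environment is at most $\cR$. At $x_i$, arm $a$ is now better than every other arm by at least $\Delta$.

\emph{Change of measure.} Let $E$ be the event that arm $a$ is played at $x_i$ at least $T/(4m')$ times. Markov's inequality gives $\P_0[E]\le4m'\cR/(T\Delta)$. On $E^c$, either $x_i$ appears fewer than $T/(2m')$ times, or other arms are played at $x_i$ at least $T/(4m')$ times. By the inequalities of Chebyshev and Markov,
\[
\P_{i,a}[E^c]\le\frac{4m'}T+\frac{4m'\cR}{T\Delta}.
\]
The Bretagnolle--Huber inequality \citep[Theorem~14.2]{LS20} states that
\[
\P_0[E]+\P_{i,a}[E^c]\ge\tfrac12\exp\big(-\mathrm{KL}(\P_0,\P_{i,a})\big).
\]
The divergence between random signs with means $0$ and $y$ is $-\frac12\log(1-y^2)$, which is at most $y^2$ for $|y|\le1/2$. Since $|h_i(x_j)|\le\gamma\le1/2$, the chain rule yields
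\[
\sum_{j\in\mathcal J}N_{j,a}\,h_i(x_j)^2\ge\mathrm{KL}(\P_0,\P_{i,a})\ge\log\frac{T\Delta}{24m\cR}.
\]
Summing over $i\in\mathcal J$ and using the definition of $\mathcal J$,
\[
12\Delta^2\sum_{j\in\mathcal J}N_{j,a}\ge\frac m2\log\frac{T\Delta}{24m\cR}.
\]
Summing over $a\ne1$ gives the bound $N$. Each of these observations costs $c$. In the bandit protocol, it also requires playing an arm that is suboptimal by $\Delta$.
\end{proof}

\section{Star numbers of the examples}\label{app:examples}

In each case, let $z_1,\dots,z_m$ be a $\gamma$-star with functions $h_1,\dots,h_m$, where $\gamma\le1$. The per-arm rows of Table~\ref{tab:examples} then follow from $\st\le K\st_\cG$.

\paragraph{Linear classes.}
Let $h_i=\langle\vartheta_i,\phi(\cdot)\rangle$ with $\phi(z)\in\mathbb R^d$, and let $\Sigma:=\sum_j\phi(z_j)\phi(z_j)^\top$. Write $\lambda_i:=\phi(z_i)^\top\Sigma^+\phi(z_i)$. By the Cauchy--Schwarz inequality,
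\[
\gamma^2\le\lambda_i\sum_jh_i(z_j)^2\le2\gamma^2\lambda_i .
\]
Since $\sum_i\lambda_i\le d$, we get $m\le2d$.

\paragraph{Kernel classes.}
Now let $\phi$ take values in a Hilbert space, and let $\|\vartheta_i\|\le1$. The same argument with $\Sigma+\gamma^2I$ in place of $\Sigma$ gives
\[
m/3\le\operatorname{tr}\big(\Sigma(\Sigma+\gamma^2I)^{-1}\big).
\]
If every $\phi(z)$ lies within $\gamma/3$ of a fixed subspace of dimension $d$, this trace is at most $d+m/9$, and so $m\le5d$. For Mercer eigenvalues $O(j^{-b})$ with $b>1$ and uniformly bounded eigenfunctions, we can take $d=O(\gamma^{-2/(b-1)})$.

\paragraph{Lipschitz classes.}
Let the functions be $1$-Lipschitz for the maximum norm on $[0,1]^p$. Then $h_i\ge\gamma/2$ within distance $\gamma/2$ of $z_i$, so at most three other points lie there. Covering the cube by cells of side $\gamma/2$ gives $m\le4\lceil2/\gamma\rceil^p$.

\paragraph{Thresholds.}
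The symmetrized convex hull contains $\gamma$ times the indicator of an arbitrarily short interval around any point of $(0,1)$. Hence every finite subset of $(0,1)$ is a $\gamma$-star.

\section{Implementation remarks}\label{app:implementation}

A run stores its observations and the groups of its designs. From these, the state of any given context can be recomputed epoch by epoch, without recomputing the state of any other context. This takes a number of coverage problems \eqref{eq:cover} that is polynomial in $K$ and $T$. Each of them is a convex program in at most $T$ variables. Its separation problem is to maximize and minimize a weighted sum of values of $f$ over $f\in\cF$, and the same operation gives $u_0$. The runs therefore access the class only through linear optimization on finitely many points. Our guarantees are stated for exact solutions of these programs, and the cost of the algorithm after the handover is that of $\cA$.

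\end{document}
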